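\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newcommand{\cc}{\mathbb C}
\newcommand{\rr}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\newcommand{\nn}{\mathbb N}
\newcommand{\kk}{\mathbb K}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\cost}{cost}

\title{\Large Exact Reconstruction of Extended Exponential Sums with Sparse or Constrained Amplitudes and Generic Frequencies}
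\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of extended exponential sums $y(t)=\sum_{j=1}^M p_j(t)\,\ee^{2\pi\lambda_jt}$ with polynomial amplitudes $p_j$ from exact data. Prony's method and rational interpolation use about $2N$ data, where $N=\sum_j(1+\deg p_j)$ is the order. We show that far fewer data suffice if the amplitudes are sparse or otherwise constrained. Fix $\varepsilon>0$ and a bound for the degrees, and let $K$ be the total number of nonzero coefficients of the $p_j$. For all amplitudes and almost all frequencies, $y$ can be recovered with polynomially many exact operations from $(3+\varepsilon)K+O(1)$ Fourier coefficients with arbitrary indices, or from $(2+\varepsilon)K+O(1)$ equidistant samples. The constant $2$ is optimal, and $3$ is optimal for methods that compute the underlying rational function algebraically. The result extends to arbitrary fixed algebraic constraints on the individual amplitudes. For example, $(1+\varepsilon)M+O(1)$ samples suffice for constant amplitudes from a fixed finite set. For unbounded degrees and boundedly many terms per frequency, we need $\varepsilon N+O(\max_j\deg p_j)$ additional data. The exponent in the running time depends on $\varepsilon$ and on the constraints, and it is very large.\\
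\textbf{Keywords:} extended exponential sums, Prony's method, rational interpolation, Fourier coefficients, algebraic differential equations.\\
\textbf{AMS classification:} 41A20, 42A16, 68W30, 94A12.
\end{abstract}

\section{Introduction}

Derevianko and Plonka \cite{DP} gave a method for the reconstruction of extended exponential sums
\begin{equation}\label{y}
y(t)=\sum_{j=1}^M p_j(t)\,\ee^{2\pi\lambda_jt},\qquad p_j(t)=\sum_{\ell=0}^{n_j}\gamma_{j,\ell}\,t^\ell,\quad \gamma_{j,n_j}\ne0,
\end{equation}
with distinct frequencies $\lambda_j\in\cc$. It interpolates $2N+2$ Fourier coefficients of $y$ by a rational function, where $N:=\sum_j(1+n_j)$ is the \emph{order} of $y$. The confluent Prony method similarly uses $2N$ equidistant samples, see \cite{Sidi,BY,Mo}.

For $n_1=\dots=n_M=0$ and unrestricted amplitudes, $2N$ is the number of unknown parameters. In general the two numbers are far apart. The sum
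\begin{equation}\label{mono}
y(t)=\sum_{j=1}^M\gamma_j\,t^{n_j}\,\ee^{2\pi\lambda_jt}
\end{equation}
has only $2M$ continuous parameters, however large its order is. If the $\gamma_j$ come from a known finite set, it has only $M$. The rank of a Hankel or Loewner matrix measures the order and does not reflect such information. Our goal is to recover $y$ in polynomial time from a number of data that is governed by the number of parameters, as in sampling at the rate of innovation \cite{VMB}.

We consider three types of data, each consisting of $L$ complex numbers:
\begin{description}
\item[(F)] the Fourier coefficients $c_k(y)=\int_0^1y(t)\,\ee^{-2\pi\ii kt}\,\mathrm dt$, $k\in\Gamma$, for any set $\Gamma\subset\zz$ with $L$ elements;
\item[(S)] the samples $y(0),y(1),\dots,y(L-1)$;
\item[(T)] the derivatives $y(0),y'(0),\dots,y^{(L-1)}(0)$.
\end{description}
In case (F) we assume $\lambda_j\notin\ii\zz$, and in case (S) we assume $\operatorname{Im}\lambda_j\in[-\frac12,\frac12)$. Other interval lengths and step sizes are covered by rescaling $t$.

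Next we describe the prior information. An \emph{amplitude model} consists of an integer $b$ and, for every $n\in\nn_0$, a finite (possibly empty) family $\cX_n$ of irreducible algebraic subsets of the space $\Pi_n$ of polynomials of degree at most $n$. All polynomials in these sets must have at most $b$ nonzero coefficients. The model is \emph{bounded} if $\cX_n$ is empty for large $n$, and then the last requirement is no restriction. The sum \eqref{y} \emph{obeys} the model if each $p_j$ lies in some $X_j\in\cX_{n_j}$. Its \emph{dimension} is
\begin{equation}\label{dim}
d(y):=\sum_{j=1}^M(1+\dim X_j)\quad\text{for (S), (T)},\qquad
d(y):=\sum_{j=1}^M(1+\dim\widehat X_j)\quad\text{for (F)},
\end{equation}
where the $X_j$ are chosen to minimize the sum, and $\widehat X$ is the Zariski closure of
\[
\{p(t)-E\,p(t+1):\ p\in X,\ E\in\cc\}.
\]
Thus $d(y)$ is the number of parameters for (S) and (T). For (F) it exceeds this number by at most $M$.

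Our main result, Theorem \ref{main}, states the following. For a fixed model and fixed $\varepsilon>0$ there is a constant $c$ such that, for all amplitudes in the model and almost all frequencies, $y$ can be recovered with $L^{O(1)}$ operations whenever
\begin{equation}\label{bound}
L\ \ge\ d(y)+\varepsilon N+c\,\max_j\,(1+n_j).
\end{equation}
Neither $M$ nor the degrees $n_j$ nor the sets $X_j$ have to be known. For bounded models, $L\ge(1+\varepsilon)\,d(y)+O(1)$ is therefore enough. In particular, \eqref{mono} with bounded degrees is recovered from $(2+\varepsilon)M+O(1)$ samples or $(3+\varepsilon)M+O(1)$ Fourier coefficients. The constant $2$ is optimal for every method. The constant $3$ is optimal for methods that, like the one in \cite{DP}, compute the rational function behind the Fourier coefficients algebraically. The reason is that $\lambda_j$ and $\ee^{2\pi\lambda_j}$ both enter this function and are algebraically independent.

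To our knowledge, earlier polynomial-time methods reach the number of parameters only in special cases, such as proper exponential sums, or sums with all amplitudes equal to $1$, where Newton's identities apply. Batenkov \cite{Bat} works with $N+M$ samples for known multiplicities, but solves a polynomial system whose number of solutions grows exponentially in $M$. For data (T), the recovery of \eqref{mono} is equivalent to the decomposition of a polynomial into affine powers. Garc\'ia-Marco, Koiran and Pecatte \cite{GKP} solve this problem by linear differential equations for up to about $\sqrt L$ terms. They allow all distinct nodes and widely varying exponents, so that their results are not contained in ours.

Our method computes from the data a nonlinear differential equation of bounded order, which is satisfied by the rational function associated with $y$. This strategy comes from list decoding. Building on \cite{GS}, Kopparty \cite{Kop} interpolated differential equations and solved them by power series. Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ} showed that function values suffice for the interpolation, and thereby decoded Reed--Solomon codes up to capacity, see also \cite{Jer}. Our conditions at the data points and Lemma \ref{param} are adaptations of these ideas. The logarithmic gain from weighted derivatives is familiar from jet differentials \cite{GG,Dem}.

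In list decoding, conditions are imposed at finitely many known points. Our poles and principal parts range over continuous families. The main new step, Lemma \ref{space}, controls such a family at all positions simultaneously, at the price of one datum per dimension. The second new step, Theorem \ref{unique}, derives uniqueness of the solution from the existence of the differential equation.

\textbf{Outline.} Section 2 translates the problem into rational interpolation with constrained principal parts. In Section 3 we construct the differential equation. In Section 4 we solve it and prove uniqueness. Section 5 contains the results for exponential sums, examples, and the lower bounds. Section 6 discusses the limitations.

\textbf{Notation.} We write $x_+:=\max\{x,0\}$. The degree $\deg r$ of a rational function vanishing at infinity is its number of poles, counted with multiplicity. An \emph{operation} is an exact arithmetic operation, a comparison of real numbers, or the computation of the zeros of a univariate polynomial. Complex numbers are treated as pairs of real numbers. An algorithm is \emph{algebraic} if it uses only such operations and finitely many built-in constants.

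\section{Representation of the Data via Rational Functions}

\subsection{The Interpolation Problem}

Let $\cR$ be the space of rational functions that vanish at infinity and, in addition, have no pole in $\Gamma$ in case (F), and no pole at $0$ in case (S). The \emph{data} of $r\in\cR$ are
\begin{itemize}
\item the values $r(k)$, $k\in\Gamma$, in case (F);
\item the coefficients of $1,z,\dots,z^{L-1}$ in the expansion at $0$ in case (S);
\item the coefficients of $z^{-1},\dots,z^{-L}$ in the expansion at infinity in case (T).
\end{itemize}
An \emph{interpolant} is a function in $\cR$ with prescribed data. Counting the zeros of the numerator, or comparing degrees in case (T), we see that
\begin{equation}\label{zero}
r\in\cR,\quad \deg r\le L,\quad\text{all data of $r$ vanish}\qquad\Longrightarrow\qquad r=0.
\end{equation}

In cases (F) and (T) we put $\partial:=\frac{\mathrm d}{\mathrm dz}$ and use the coordinate $\tau:=z-C$ near a point $C$. In case (S) we put $\partial:=z\frac{\mathrm d}{\mathrm dz}$ and $\tau:=\log(z/C)$ for $C\ne0$. Thus $\partial=\frac{\mathrm d}{\mathrm d\tau}$ in all cases. Principal parts always refer to $\tau$, and we identify $\sum_{\ell=1}^\nu v_\ell\tau^{-\ell}$ with $v\in\cc^\nu$. Finally, $\cL$ denotes the Laplace transform of polynomials, $\cL[t^\ell](x)=\ell!\,x^{-\ell-1}$.

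The next lemma is classical for (S) and (T). For (F) it restates \cite[Section 5.1]{DP}.

\begin{lemma}\label{rat}
Let $y$ be as in \eqref{y} and $E_j:=\ee^{2\pi\lambda_j}$. The data of $y$ are the data of a function $r_y\in\cR$ with $M$ poles $C_j$ of orders $n_j+1$. The poles and principal parts are
\[
\begin{array}{lll}
\textup{(F)}& C_j=-\ii\lambda_j,&\cL[p_j-E_j\,p_j(\cdot+1)](2\pi\ii\tau),\\[.3ex]
\textup{(S)}& C_j=1/E_j,&\cL p_j(-\tau),\\[.3ex]
\textup{(T)}& C_j=2\pi\lambda_j,&\cL p_j(\tau).
\end{array}
\]
In case \textup{(F)}, this is also the principal part of $(1-E_j\ee^{2\pi\ii\tau})\,\cL p_j(2\pi\ii\tau)$.
\end{lemma}

\begin{proof}
For a polynomial $p$ and $x\ne0$, integration by parts gives
\[
\int_0^1p(t)\,\ee^{-xt}\,\mathrm dt=\cL p(x)-\ee^{-x}\cL[p(\cdot+1)](x).
\]
For $x=2\pi\ii(k-C_j)$ we have $\ee^{-x}=E_j\ne1$, which proves (F). The left-hand side is entire in $x$. Hence $\cL[p(\cdot+1)](x)$ and $\ee^x\cL p(x)$ have the same principal part, and the last assertion follows.

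For (S) take $r_y(z)=\sum_{l\ge0}y(l)z^l=\sum_jp_j(\partial)(1-E_jz)^{-1}$, and note that $(1-\ee^\tau)^{-1}+\tau^{-1}$ is holomorphic at $0$. For (T) take $r_y(z)=\sum_j\cL p_j(z-C_j)$, the Laplace transform of $y$.
\end{proof}

One obtains $y$ from $r_y$ by a partial fraction decomposition and triangular linear systems. In addition, one needs $M$ exponentials in case (F) and $M$ logarithms in case (S). In cases (S) and (T), every $r\in\cR$ is of the form $r_y$.

\subsection{Constrained Principal Parts}

A \emph{catalogue} consists of integers $\theta\ge1$ and $b\ge0$ and of finite families $\cV_\nu$ of nonempty algebraic subsets of $\cc^\nu$, $\nu=1,\dots,\theta$. A pole of order $\nu>\theta$ is called \emph{sparse} if its principal part is that of a function
\begin{equation}\label{sparse}
f(\tau)=\sum_{h=1}^b\big(\alpha_h+\alpha_h'\,\ee^{2\pi\ii\tau}\big)\,\tau^{-\ell_h},\qquad \alpha_h,\alpha_h'\in\cc,\quad \ell_h\in\{1,\dots,\nu\}.
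\end{equation}
The \emph{cost} of a pole of order $\nu$ with principal part $v$ is
\[
\begin{cases}
1+\min\{\dim V:\ v\in V\in\cV_\nu\},&\nu\le\theta,\\
(3b+1)\,\nu/\theta,&\nu>\theta\text{ and the pole is sparse},\\
\infty,&\text{otherwise},
\end{cases}
\]
where $\min\emptyset=\infty$. For $r\in\cR$, let $\cost(r)$ be the sum of the costs of its poles. Finite costs are integer multiples of $1/\theta$, and they satisfy
\begin{equation}\label{compare}
\theta^{-1}\deg r\ \le\ \cost(r)\ \le\ (3b+2)\deg r.
\end{equation}
From now on we fix a catalogue and set $w:=\theta+1$. The following lemma describes both kinds of poles in the same way.

\begin{lemma}\label{jets}
There are finitely many pairs $(Z,\sigma)$, each consisting of an affine algebraic set $Z$ with $\dim Z\ge1$ and of polynomials $\sigma_0,\sigma_1,\dots$ on its ambient space with $\deg\sigma_i\le i+w$, such that the following holds. For every pole of finite cost there are such a pair, a meromorphic germ $f$ with the same principal part, a number $\rho\ge1$, and points $\xi(\tau)\in Z$ for small $\tau\ne0$, with
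\[
\partial^if(\tau)=\sigma_i(\xi(\tau))\quad(i\ge0),\qquad |\xi(\tau)|=O(|\tau|^{-\rho}).
\]
The cost of the pole equals $\rho\dim Z$.
\end{lemma}

\begin{proof}
For $V\in\cV_\nu$ take $Z=\cc\times V$, $f=\sum_\ell v_\ell\tau^{-\ell}$, $\xi=(1/\tau,v)$ and $\rho=1$. Then $\partial^if$ is a fixed polynomial in $\xi$ of degree at most $i+\nu+1$.

All sparse poles are covered by one pair with $Z=\cc^{3b+1}$. Let $f$ be as in \eqref{sparse}, and put
\[
x:=1/\tau,\qquad x_h:=\ell_h/\tau,\qquad f_h:=\alpha_h\tau^{-\ell_h},\qquad \tilde f_h:=\alpha'_h\ee^{2\pi\ii\tau}\tau^{-\ell_h}.
\]
Then $\partial x=-x^2$, $\partial x_h=-xx_h$, $\partial f_h=-x_hf_h$ and $\partial\tilde f_h=(2\pi\ii-x_h)\tilde f_h$. By induction, $\partial^if$ is a linear form in the $f_h,\tilde f_h$ whose coefficients are polynomials of degree at most $i$ in $x,x_1,\dots,x_b$. These polynomials do not depend on the $\ell_h,\alpha_h,\alpha_h'$. Let $\xi$ consist of $x$, the $x_h$, and arbitrary $\theta$-th roots of the $f_h$ and $\tilde f_h$. Then $\partial^if$ is a fixed polynomial in $\xi$ of degree at most $i+\theta$, and we can take $\rho=\nu/\theta$.
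\end{proof}

\section{A Differential Equation for Interpolants of Small Cost}

\subsection{Choice of the Monomials}

For a finitely supported sequence $\beta=(\beta_0,\beta_1,\dots)$ in $\nn_0$ let
\[
Y^\beta:=\prod_iY_i^{\beta_i},\qquad|\beta|:=\sum_i\beta_i,\qquad\|\beta\|:=\sum_i(i+w)\beta_i.
\]
For $m\in\nn_0$ we define
\[
\cB:=\{\beta:\ \|\beta\|\le m\},\qquad B(\beta):=m-\|\beta\|,\qquad\cD:=\operatorname{span}\{Y^\beta:\ \beta\in\cB\}.
\]
The polynomials in $\cD$ have degree at most $m$ and involve only $Y_0,\dots,Y_{m-1}$. For $F\in\cc[z]\otimes\cD$ we write $F[r]:=F(z,r,\partial r,\partial^2r,\dots)$. If a germ $g$ has a pole of order $\nu\ge0$, then $\partial^ig$ has a pole of order at most $(i+1)\nu$. Hence
\begin{equation}\label{trivial}
Y^\beta[g]=O(|\tau|^{-m\nu}),\qquad\beta\in\cB.
\end{equation}

\begin{lemma}\label{count}
Let $\delta,\eta\in(0,1)$ and $d_0\in\nn$. There are $m,D\in\nn$ such that
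\begin{align}
\sum_{\beta\in\cB}\big((D-|\beta|)_++B(\beta)\big)&\le\delta D\,|\cB|,\label{c1}\\
\sum_{\beta\in\cB}\ \sum_{(1+\delta)dD<l\le B(\beta)}l^{d-1}&\le\eta\,|\cB|,\qquad d=1,\dots,d_0.\label{c2}
\end{align}
\end{lemma}

\begin{proof}
We use Fristedt's conditioning device for random partitions \cite{Fri}. Let $\kappa$ be large, $q:=\ee^{-1/\kappa}$ and $D:=\lfloor\kappa\log(\kappa/w)\rfloor$. Take independent geometric random variables $B,\beta_0,\beta_1,\dots$ with
\[
\mathbb P(B\ge l)=q^l,\qquad\mathbb P(\beta_i\ge l)=q^{(i+w)l},\qquad l\in\nn_0.
\]
Almost surely $\beta$ is finitely supported. Put $m:=B+\|\beta\|$. The probability of an outcome $(B,\beta)$ is proportional to $q^m$. Therefore, conditionally on $m$, the sequence $\beta$ is uniformly distributed on $\cB$, and $B=B(\beta)$.

We have $\mathbb EB=1/(\ee^{1/\kappa}-1)\le\kappa$. Further,
\begin{align*}
\mathbb E|\beta|&=\sum_{l\ge w}\frac1{\ee^{l/\kappa}-1}\ge\int_w^\infty\frac{\mathrm dx}{\ee^{x/\kappa}-1}=-\kappa\log(1-\ee^{-w/\kappa})\ge D,\\
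\operatorname{Var}|\beta|&=\sum_{l\ge w}\frac1{4\sinh^2(l/2\kappa)}\le\sum_{l\ge1}\frac{\kappa^2}{l^2}\le4\kappa^2.
\end{align*}
Thus $\mathbb E\big((D-|\beta|)_++B\big)\le3\kappa=o(D)$ as $\kappa\to\infty$.

Choose $\alpha>0$ with $(1-\alpha)(1+\delta)>1$, and let $t_d:=(1+\delta)dD$. Then
\[
\mathbb E\sum_{t_d<l\le B}l^{d-1}=\sum_{l>t_d}l^{d-1}q^l\le q^{(1-\alpha)t_d}\sum_{l\ge1}l^{d-1}q^{\alpha l}
=O\big(\kappa^{-(1-\alpha)(1+\delta)d}\,\kappa^d\big)=o(1).
\]
Consequently, for large $\kappa$, the nonnegative random variable
\[
\frac{(D-|\beta|)_++B}{\delta D}+\frac1\eta\sum_{d=1}^{d_0}\ \sum_{t_d<l\le B}l^{d-1}
\]
has expectation less than $1$. Its conditional expectation is then less than $1$ for some value of $m$. This gives \eqref{c1} and \eqref{c2}, and \eqref{c1} excludes $m=0$.
\end{proof}

\subsection{Differential Polynomials with Small Poles}

We look for polynomials $G\in\cD$ for which the highest powers of $1/\tau$ in $G[r]$ cancel at every pole of finite cost. A simple instance is $G=Y_1+Y_0^2$. If $r$ has a simple pole with residue $1$, then $G[r]$ has at most a simple pole there, wherever the pole is located. We show that half of the dimension of $\cD$ survives the corresponding requirements for the whole catalogue.

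\begin{lemma}\label{space}
For $\delta\in(0,1)$ there are $m,D\in\nn$ satisfying \eqref{c1} and a subspace $U\subset\cD$ with $\dim U\ge\frac12|\cB|$ such that the following holds. For all $F\in\cc[z]\otimes U$ and all $r,g\in\cR$, the number of finite poles of $F[r+g]$, counted with multiplicity, is at most
\[
(1+\delta)D\cost(r)+m\deg g.
\]
\end{lemma}

\begin{proof}
1. Let $(Z,\sigma)$ be a pair from Lemma \ref{jets} and $d:=\dim Z$. Denote by $\cc[Z]_l$ the space of restrictions to $Z$ of polynomials of degree at most $l$. By Hilbert's theorem, $\dim\cc[Z]_l$ is a polynomial of degree $d$ in $l$ for large $l$. Hence there is $c_Z\ge1$ with
\[
\dim\cc[Z]_l-\dim\cc[Z]_{l-1}\le c_Z\,l^{d-1},\qquad l\ge1.
\]
Apply Lemma \ref{count} with $d_0:=\max\dim Z$ and $\eta:=(2\sum c_Z)^{-1}$, where the maximum and the sum extend over all pairs.

2. For $G\in\cD$ we expand
\begin{equation}\label{shift}
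G\big(Y_0+\sigma_0(\xi),Y_1+\sigma_1(\xi),\dots\big)=\sum_{\beta\in\cB}G_\beta(\xi)\,Y^\beta.
\end{equation}
If $Y_i$ has weight $i+w$ and the coordinates of $\xi$ have weight $1$, this substitution does not increase the weight. Thus $\deg G_\beta\le B(\beta)$. Let $U$ be the space of all $G$ such that
\begin{equation}\label{defU}
G_\beta|_Z\in\cc[Z]_{\lfloor(1+\delta)dD\rfloor}
\end{equation}
for all $\beta\in\cB$ and all pairs. For one pair and one $\beta$, this amounts to at most $c_Z\sum_{(1+\delta)dD<l\le B(\beta)}l^{d-1}$ linear conditions. By \eqref{c2} there are at most $\frac12|\cB|$ conditions in total.

3. Let $G\in U$ and $\cost(r)<\infty$. At a pole of $r$, take $(Z,\sigma)$, $f$, $\rho$ and $\xi$ from Lemma \ref{jets}. Let $\nu\ge0$ be the order of the pole of $g$ at this point. Since $r-f$ is holomorphic, \eqref{shift}, \eqref{defU} and \eqref{trivial} yield
\[
G[r+g]=\sum_{\beta\in\cB}G_\beta(\xi(\tau))\,Y^\beta[r-f+g]=O\big(|\tau|^{-(1+\delta)D\rho d-m\nu}\big),
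\]
and $\rho d$ is the cost of the pole. At the remaining poles of $g$ we apply \eqref{trivial} directly. These local bounds persist for linear combinations with coefficients in $\cc[z]$. Summing them proves the claim.
\end{proof}

\subsection{Interpolation of the Data}

For the rest of this section and for Section 4 we fix $\varepsilon\in(0,1)$, and we take $m$, $D$ and $U$ from Lemma \ref{space} with $\delta:=\varepsilon/3$. We also fix a basis of $U$, and denote by $\kk_0$ the field generated by the coefficients of its elements. All these objects depend only on the catalogue and on $\varepsilon$.

\begin{theorem}\label{ode}
From any $L$ data one can compute, by solving a homogeneous linear system of size $O(L)$, a nonzero $F\in\cc[z]\otimes U$ of degree at most $a:=\lfloor2\delta DL\rfloor$ in $z$ with the following property. If $r,g\in\cR$, if $r+g$ is an interpolant, and if
\begin{equation}\label{small}
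\cost(r)+m\deg g\le(1-\varepsilon)L,
\end{equation}
then $F[r+g]=0$. The coefficients of $F$ lie in the field generated by $\kk_0$ and the data.
\end{theorem}

\begin{proof}
1. We impose linear conditions on $F$ which force $F[\varphi]$ to have many zeros for every interpolant $\varphi$. Let $\tilde Y_0,\tilde Y_1,\dots$ be new variables.

In cases (S) and (T), let $R$ be the truncated expansion given by the data, and write
\[
F(z,R+\tilde Y_0,\partial R+\tilde Y_1,\dots)=\sum_{\beta\in\cB}f_\beta(z)\,\tilde Y^\beta.
\]
For (S) we require that $z^{L(D-|\beta|)_+}$ divides the polynomial $f_\beta$. Since $\partial^i(\varphi-R)=O(z^L)$ at $0$, the function $F[\varphi]$ has a zero of order at least $DL$ there.

For (T), $f_\beta$ is a Laurent polynomial of degree at most $a$. We require that the first $L(D-|\beta|)_+$ of the coefficients of $z^a,z^{a-1},\dots$ vanish. Since $\partial^i(\varphi-R)=O(z^{-L})$ at infinity, we obtain $F[\varphi]=O(z^{a-DL})$.

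In case (F) let $k\in\Gamma$, let $c_k$ be the prescribed value, and put $\tau=z-k$. Then $\varphi=c_k+\tau\psi$ with $\psi$ holomorphic at $k$. Accordingly, we substitute in $F$
\[
z=k+\tau,\qquad Y_0=c_k+\tau\tilde Y_0,\qquad Y_i=\tau\tilde Y_i+i\,\tilde Y_{i-1}\quad(i\ge1),
\]
and require that the result is divisible by $\tau^D$. Taking $\tilde Y_i=\partial^i\psi$, we see that $F[\varphi]$ has a zero of order at least $D$ at $k$.

To count these conditions, let $\tau^l\tilde Y^\beta$ be a monomial that can occur. The substitution does not increase the weight if $\tau$ has weight $0$ and $\tilde Y_i$ has weight $i+w$. Hence $\beta\in\cB$. The same is true if $\tau$ has weight $-1$ and $\tilde Y_i$ has weight $i+w+1$. Hence $\|\beta\|+|\beta|-l\le m$, that is, $l\ge|\beta|-B(\beta)$. For each $k$ and $\beta$, at most $(D-|\beta|)_++B(\beta)$ exponents $l<D$ are therefore possible.

2. By \eqref{c1}, in each of the three cases we have imposed at most $\delta DL|\cB|$ conditions. The number of unknowns is $(a+1)\dim U>\delta DL|\cB|$. So there is a nonzero solution $F$, and Gaussian elimination finds one over the stated field.

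3. Suppose that $F[r+g]\ne0$. This rational function is $O(z^a)$ at infinity. By step 1, it has at least $DL-a\ge(1-2\delta)DL$ finite poles. By Lemma \ref{space} and \eqref{small}, it has at most
\[
(1+\delta)(1-3\delta)DL<(1-2\delta)DL
\]
finite poles. This is a contradiction.
\end{proof}

\section{Recovery of Rational Functions of Small Cost}

\subsection{Rational Solutions of the Differential Equation}

The order of the differential equation does not depend on $L$. Its solutions can thus be described by a bounded number of initial values.

\begin{lemma}\label{param}
Let $0\ne F\in\cc[z]\otimes\cD$ have degree at most $a$ in $z$ and coefficients in a field $\kk\subset\cc$.
\begin{enumerate}
\item[(i)] If $r\in\cR$ and $F[r]=0$, then at most $m$ poles of $r$ are algebraically independent over $\kk$.
\item[(ii)] For $N'\in\nn$ one can compute with $(a+N'+1)^{O(1)}$ operations a list of pairs of polynomials $P(u,z)$, $Q(u,z)$, where $u\in\cc^m$, $\deg_zP<N'$ and $\deg_zQ\le N'$, with the following property. Every $r\in\cR$ of degree $N'$ with $F[r]=0$ equals $P(u,\cdot)/Q(u,\cdot)$ for some pair and some $u$. The number of pairs and their degrees are $(a+N'+1)^{O(1)}$.
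\end{enumerate}
\end{lemma}

\begin{proof}
Put $F_0:=F$. As long as $F_l$ involves some $Y_i$, let $F_{l+1}$ be its partial derivative with respect to the occurring variable of largest index. After at most $m$ steps we reach a nonzero polynomial in $z$. For a solution $r$ of degree $N'\ge1$ there is hence an $l$ with $F_l[r]=0$ and $F_{l+1}[r]\ne0$. Write $H:=F_{l+1}$, and let $Y_s$, $s<m$, be the variable used in this step.

Applying $\partial$ to $F_l[r]=0$ gives $H[r]\,\partial^{s+1}r=A[r]$, where $A\in\kk[z,Y_0,\dots,Y_s]$ is determined by $F_l$ through the chain rule. Define a derivation $\Delta$ of $\kk[z,Y_0,\dots,Y_s][1/H]$ by
\[
\Delta z:=\partial z,\qquad\Delta Y_i:=Y_{i+1}\quad(i<s),\qquad\Delta Y_s:=A/H.
\]
Then $\partial^ir=(\Delta^iY_0)[r]$ for all $i$. By induction, $H^{2i}\Delta^iY_0$ is a polynomial of degree $O((i+1)(a+m))$.

By \eqref{trivial}, $H[r]$ has at most $a+mN'$ zeros. So there is an integer $z_0$ with $1\le z_0\le a+(m+1)N'+1$ at which $r$ is holomorphic and $H[r]\ne0$. The Taylor coefficients $\mu_i$ of $r$ at $z_0$ are then explicit rational functions over $\kk$ of
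\[
u:=\big(r(z_0),\partial r(z_0),\dots,\partial^{m-1}r(z_0)\big).
\]
Write the reduced denominator of $r$ as $Q=\sum_{i=0}^{N'}q_i(z-z_0)^i$ with $q_0=1$. Its coefficients satisfy
\begin{equation}\label{pade}
\sum_{i=0}^{N'}q_i\,\mu_{k-i}=0,\qquad k=N',\dots,2N'-1.
\end{equation}
This system determines $Q$. Indeed, for another solution $\tilde Q$ there is $\tilde P$ of degree less than $N'$ with $\tilde Qr-\tilde P=O((z-z_0)^{2N'})$. With $P:=Qr$, the polynomial $\tilde QP-\tilde PQ$ has degree less than $2N'$ and thus vanishes. Hence $Q$ divides $\tilde Q$, and $\tilde Q=Q$.

By Cramer's rule, the coefficients of $Q$ and $P$ are rational functions of $u$ over $\kk$. The poles of $r$ are therefore algebraic over $\kk(u)$, which proves (i). For (ii), carry out these computations with an indeterminate $u$ for all $l$ and $z_0$, omit the choices for which a denominator vanishes identically, and clear denominators. Only polynomials of polynomially bounded degree in a bounded number of variables occur, and determinants can be computed by interpolation.
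\end{proof}

\subsection{Computation of an Interpolant of Least Cost}

We use cylindrical algebraic decomposition, see \cite{Col} and \cite[Chapters 5 and 11]{BPR}. Given finitely many real polynomials on $\rr^n$, it partitions $\rr^n$ into cells on which all of them have constant sign. The projections of the cells to $\rr^{n-1}$ form a decomposition of the same kind. Each cell is the graph of a continuous function over its projection, or a possibly unbounded band between such graphs. For fixed $n$, a point in every cell can be computed with a number of operations that is polynomial in the number and the degrees of the polynomials.

For a pair $(P,Q)$ from Lemma \ref{param} we form the following \emph{test polynomials} in $(u,\zeta)\in\cc^m\times\cc$:
\begin{itemize}
\item the coefficient of $z^{N'}$ in $Q$, the values of $Q$ at the points where poles are excluded, and the interpolation conditions, written as linear equations in the coefficients of $P$ and $Q$;
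\item $P(u,\zeta)$ and $\partial^iQ(u,\zeta)$ for $i=0,\dots,N'$;
\item for each $\nu\le N'$, the equations of the sets in $\cV_\nu$ if $\nu\le\theta$, or of the at most $\nu^b$ linear spaces of principal parts given by \eqref{sparse} if $\nu>\theta$, evaluated at the principal part of $P/Q$ at $\zeta$.
\end{itemize}
In the last item we use the formulas that are valid at a zero of $Q$ of order $\nu$. They are polynomials in $(u,\zeta)$ divided by powers of $\partial^\nu Q(u,\zeta)$, and we clear these denominators.

\begin{algorithm}[Interpolant of least cost]\label{alg}\mbox{}\\
\textbf{Input:} $L$ data of type (F), (S) or (T). If all data vanish, return $0$.
\begin{enumerate}
\item[1)] Compute $F$ as in Theorem \ref{ode}.
\item[2)] For $N'=1,\dots,\theta L$, compute the pairs $(P,Q)$ of Lemma \ref{param}.
\item[3)] For each pair, compute a cylindrical decomposition of $\rr^{2m+2}$ for the real and imaginary parts of the test polynomials, with $\zeta$ in the last two coordinates. Choose one point $u$ in each cell of the induced decomposition of $\rr^{2m}$.
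\item[4)] For each chosen point, test whether $P(u,\cdot)/Q(u,\cdot)$ is an interpolant of degree $N'$, and if so, compute its cost.
\end{enumerate}
\textbf{Output:} An interpolant of least cost among those found.
\end{algorithm}

\begin{theorem}\label{least}
Algorithm \ref{alg} is algebraic and uses $L^{O(1)}$ operations, where the constants depend only on the catalogue and on $\varepsilon$. If some interpolant has cost at most $(1-\varepsilon)L$, then the output has least cost among all interpolants.
\end{theorem}

\begin{proof}
The number of variables is fixed, and the number and the degrees of all polynomials are $L^{O(1)}$. This gives the operation count.

Let $r\ne0$ be an interpolant of least cost. Then $F[r]=0$ by Theorem \ref{ode}, and $N':=\deg r\le\theta L$ by \eqref{compare}. So $r=P(u_0,\cdot)/Q(u_0,\cdot)$ for one of the pairs. Since $\deg r=N'$, this fraction is reduced and its denominator has degree $N'$. Let $\Omega\subset\rr^{2m}$ be the cell containing $u_0$.

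For $u\in\Omega$, the polynomial $Q(u,\cdot)$ has degree $N'$. The cells over $\Omega$ on which $Q(u,\zeta)=0$ thus have finite fibres, so they are graphs over $\Omega$. Every test polynomial vanishes either everywhere or nowhere on such a graph. Hence, for all $u\in\Omega$, the fraction $P(u,\cdot)/Q(u,\cdot)$ is reduced, is an interpolant, and has the same number of poles of each order and cost as $r$. The point chosen in $\Omega$ therefore yields an interpolant of least cost.
\end{proof}

\subsection{Uniqueness}

The degree of an interpolant of small cost may be much larger than $L$, so that uniqueness does not follow from \eqref{zero}. We first show that a competitor must share all but boundedly many terms with the given function.

\begin{theorem}\label{unique}
Put $c_1:=m(m+1)+\theta(3b+2)m$. Let $r\in\cR$ have poles $C_1,\dots,C_M$ of orders at most $\nu$, and let $\kk$ be the field generated by $\kk_0$ and the coefficients of all principal parts of $r$. Assume that $C_1,\dots,C_M$ are algebraically independent over $\kk$, and that
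\[
\cost(r)+c_1\nu\le(1-\varepsilon)L.
\]
Then every other function in $\cR$ with the same data has larger cost.
\end{theorem}

\begin{proof}
Write $r=r_1+\dots+r_M$, where $r_j\in\cR$ has the only pole $C_j$. Then $r_j\in\kk(C_j)(z)$. In case (S) this follows from the formula in the proof of Lemma \ref{rat}. Let $r^*\in\cR$ have the same data as $r$ and $\cost(r^*)\le\cost(r)$. Call $j$ \emph{shared} if $r^*-r_j$ is holomorphic at $C_j$.

Suppose that there is a set $J$ of $m+1$ indices that are not shared. The function
\[
\varphi:=r^*-\sum_{j\in J}r_j
\]
has a pole at each $C_j$, $j\in J$. Its data are those of $\sum_{j\notin J}r_j$, so they lie in $\kk':=\kk(C_j:j\notin J)$. Since $\cost(r^*)+m(m+1)\nu\le(1-\varepsilon)L$, Theorem \ref{ode} applied to these data gives a nonzero $F$ with coefficients in $\kk'$ and $F[\varphi]=0$. But the $m+1$ poles $C_j$, $j\in J$, are algebraically independent over $\kk'$. This contradicts Lemma \ref{param}(i).

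Thus at most $m$ indices are not shared. Subtract the shared terms from $r$ and $r^*$, and call the results $\tilde r$ and $\tilde r^*$. Then $\deg\tilde r\le m\nu$ and $\cost(\tilde r^*)\le\cost(\tilde r)$. By \eqref{compare}, $\deg\tilde r^*\le\theta(3b+2)m\nu$. Hence $\deg(r-r^*)\le c_1\nu\le L$, and \eqref{zero} gives $r=r^*$.
\end{proof}

\section{Recovery of Extended Exponential Sums}

\subsection{The Reconstruction Theorem}

\begin{theorem}\label{main}
Fix an amplitude model, a data type \textup{(F)}, \textup{(S)} or \textup{(T)}, and $\varepsilon\in(0,1)$. There are a constant $c$ and an algebraic algorithm using $L^{O(1)}$ operations with the following property. Let $p_1,\dots,p_M$ be any nonzero amplitudes in the model, let
\[
L\ \ge\ d(y)+\varepsilon N+c\,\max_j\,(1+n_j),
\]
and in case \textup{(F)} let $\Gamma$ be any set of $L$ integers. Then, for all $(\lambda_1,\dots,\lambda_M)$ outside the zero set of a nonzero entire function, the algorithm computes $r_y$ from the $L$ data of $y$. All parameters of $y$ are then obtained with $L^{O(1)}$ further operations and at most $M$ exponentials or logarithms.
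\end{theorem}

The exceptional set may depend on the amplitudes and on $L$ and $\Gamma$. It is closed and has measure zero in $\cc^M$. Its intersections with $\rr^M$ and with $\ii\rr^M$ have measure zero in these subspaces, so the theorem also applies to almost all real and almost all imaginary frequencies.

\begin{proof}
1. We take $b$ from the model and put $\theta:=\lceil3(3b+1)/\varepsilon\rceil$. For $\nu\le\theta$, let $\cV_\nu$ consist of the sets
\[
\{\cL p(2\pi\ii\tau):p\in\widehat X\},\qquad\{\cL p(-\tau):p\in X\},\qquad\{\cL p(\tau):p\in X\}
\]
in cases (F), (S) and (T), respectively, where $X\in\cX_{\nu-1}$. These are images of $\widehat X$ or $X$ under linear isomorphisms. By Lemma \ref{rat}, all poles of $r_y$ of order larger than $\theta$ are sparse. Therefore
\begin{equation}\label{costy}
\cost(r_y)\le d(y)+(3b+1)N/\theta\le d(y)+\varepsilon N/3.
\end{equation}
We use Algorithm \ref{alg} for this catalogue with $\varepsilon/5$ in place of $\varepsilon$, and put $c:=2c_1$ and $\nu:=\max_j(1+n_j)$. Since $d(y)\le2N$,
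\begin{equation}\label{room}
(1-\varepsilon/5)L\ \ge\ d(y)+\varepsilon N-3\varepsilon N/5+c_1\nu\ \ge\ \cost(r_y)+c_1\nu.
\end{equation}

2. Keep the amplitudes fixed, and regard $\lambda=(\lambda_j)$ and $E=(E_j)$ in the formulas of Lemma \ref{rat} as independent variables. Call $(\lambda,E)\in\cc^{2M}$ degenerate if some $E_j$ lies in $\{0,1\}$, if two poles coincide, or if, in case (F), a pole lies in $\Gamma$. Otherwise the formulas define a function $r_{\lambda,E}\in\cR$, which also satisfies \eqref{costy} and \eqref{room}.

Let $\Sigma$ be the set of all $(\lambda,E)$ that are degenerate, or for which another function in $\cR$ has the same data as $r_{\lambda,E}$ and no larger cost. Such a function has degree at most $\theta L$, and for each pattern of pole orders the conditions on it are Boolean combinations of polynomial equations. By Chevalley's theorem on projections, $\Sigma$ is constructible.

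If the $2M$ coordinates of $(\lambda,E)$ are algebraically independent over the countable field generated by $\kk_0$, $\ii$, $\pi$ and the $\gamma_{j,\ell}$, then Theorem \ref{unique} applies to $r_{\lambda,E}$, and $(\lambda,E)\notin\Sigma$. Such points meet every nonempty Zariski open set. Thus $\Sigma$ contains no such set, and being constructible, it lies in the zero set of a nonzero polynomial $\Phi$.

3. The entire function $\Phi(\lambda,\ee^{2\pi\lambda_1},\dots,\ee^{2\pi\lambda_M})$ is not identically zero, because distinct exponentials are linearly independent over the polynomials. Outside its zero set, $r_y$ is the only interpolant of least cost. By \eqref{room} and Theorem \ref{least}, the algorithm returns $r_y$. The last assertion follows from Lemma \ref{rat}, since $N\le L/\varepsilon$.
\end{proof}

For bounded models we obtain a simpler bound, and also a statement that needs no genericity.

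\begin{corollary}\label{bounded}
Fix a bounded amplitude model and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] There is a constant $c$ such that the conclusion of Theorem \ref{main} holds whenever $L\ge(1+\varepsilon)\,d(y)+c$.
\item[(ii)] For \textup{(S)} and \textup{(T)}, suppose that $L$ given numbers are the data of some sum $y$ that obeys the model and has $d(y)\le(1-\varepsilon)L$. Then a sum of least dimension that obeys the model and has these data can be computed with $L^{O(1)}$ operations and, for \textup{(S)}, one logarithm per frequency.
\end{enumerate}
\end{corollary}

\begin{proof}
Let all degrees in the model be at most $n$. Then $N\le(n+1)M\le(n+1)\,d(y)$, and (i) follows from Theorem \ref{main} with $\varepsilon/(n+1)$ in place of $\varepsilon$. For (ii), use the sets $\cV_\nu$ of the preceding proof with $\theta=n+1$ and $b=0$. The functions of finite cost are then exactly the $r_y$ with $y$ obeying the model, and $\cost(r_y)=d(y)$. Now apply Theorem \ref{least}.
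\end{proof}

\begin{example}[Sparse amplitudes]
Let $\cX_n$ consist of all subspaces of $\Pi_n$ spanned by at most $b$ monomials, and let $K$ be the total number of nonzero coefficients $\gamma_{j,\ell}$. Then $d(y)=K+M\le2K$ for (S) and (T), and $d(y)\le K+2M\le3K$ for (F). If the degrees are bounded by a constant, then for almost all frequencies
\[
(2+\varepsilon)K+O(1)\ \text{ samples}\qquad\text{or}\qquad(3+\varepsilon)K+O(1)\ \text{ Fourier coefficients}
\]
suffice. For instance, if the exponents in \eqref{mono} are equally distributed over $0,\dots,99$, then $2N=101M$, while we use $(3+\varepsilon)M+O(1)$ Fourier coefficients. For unbounded degrees with fixed $b$, $K=o(N)$ and $\max_jn_j=o(N)$, any fixed positive fraction of $N$ data eventually suffices.
\end{example}

\begin{example}[Amplitudes from a finite set]
Let $\cX_0$ consist of finitely many points of $\cc\setminus\{0\}$, and let all other $\cX_n$ be empty. For samples we have $d(y)=M$. For almost all frequencies, a proper exponential sum with these amplitudes is thus recovered from $(1+\varepsilon)M+O(1)$ samples, which is about half the number used by Prony's method. No arithmetic relation between the admissible amplitudes is needed.
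\end{example}

\begin{example}[Sums of affine powers]
The data (T) are equivalent to the polynomial $\sum_{l<L}\binom{L-1}{l}y^{(l)}(0)\,x^{L-1-l}$. For $y=t^n\ee^{Ct}$ with $n<L$, this polynomial equals $\frac{(L-1)!}{(L-1-n)!}(x+C)^{L-1-n}$. Fix $n$ and $\varepsilon$, and let $L$ be large. By Corollary \ref{bounded}(i), a decomposition
\[
\sum_{j=1}^M\alpha_j\,(x+C_j)^{e_j},\qquad \alpha_j\ne0,\quad L-1-n\le e_j\le L-1,\quad M\le(\tfrac12-\varepsilon)L,
\]
is recovered from the coefficients of the polynomial with $L^{O(1)}$ operations for almost all $(C_j)$. For comparison, \cite[Theorem 1.5]{GKP} requires $e_j>5M^2/2$, and the confluent Prony method requires $2\sum_j(L-e_j)\le L$.
\end{example}

\subsection{Optimality of the Constants}

\begin{theorem}\label{lower}
\begin{enumerate}
\item[(i)] For \textup{(S)} and \textup{(T)}, let $y$ obey an amplitude model and let $L<d(y)$. Then infinitely many sums with the same degrees and the same sets $X_j$ have the same data as $y$.
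\item[(ii)] For \textup{(F)}, fix $n_1,\dots,n_M\ge1$ and $\Gamma$ with $L<3M$. Then every algebraic algorithm fails to compute $r_y$ from the data of \eqref{mono} for almost all $(\gamma,\lambda)\in\cc^{2M}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The data are $L$ polynomial functions on the irreducible variety $\prod_j(\cc\times X_j)$ of dimension $d(y)$, with coordinates $(E_j,p_j)$ for (S) and $(\lambda_j,p_j)$ for (T). Every component of every nonempty fibre has dimension at least $d(y)-L>0$. The points of the fibre close to the parameters of $y$ give distinct sums with the same degrees.

(ii) Let $\kk$ be the countable field generated by $\ii$, $\pi$ and the real constants of the algorithm. All numbers that the algorithm computes, and their conjugates, are algebraic over $\kk(c_k(y),\overline{c_k(y)}:k\in\Gamma)$. This field has transcendence degree at most $2L$ over $\kk$.

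By Lemma \ref{rat}, the numbers $\lambda_j$ and the coefficients of
\[
\gamma_jt^{n_j}-E_j\gamma_j(t+1)^{n_j}=\gamma_j(1-E_j)\,t^{n_j}-n_j\gamma_jE_j\,t^{n_j-1}-\cdots
\]
are algebraic over the field generated by $\kk$ and the coefficients of $r_y$. Since $n_j\ge1$, so are $\gamma_j$ and $E_j$. If the algorithm succeeds, the $6M>2L$ numbers $\gamma_j,\lambda_j,E_j,\bar\gamma_j,\bar\lambda_j,\bar E_j$ therefore satisfy a nontrivial polynomial equation over $\kk$.

A nonzero polynomial in $\gamma_j,\lambda_j,\ee^{2\pi\lambda_j},\gamma_j',\lambda_j',\ee^{2\pi\lambda_j'}$ is a nonzero entire function on $\cc^{4M}$. Its restriction to the maximal totally real subspace $\gamma'=\bar\gamma$, $\lambda'=\bar\lambda$ is a nonzero real-analytic function, which vanishes only on a null set. There are only countably many polynomials over $\kk$, and the claim follows.
\end{proof}

Part (ii) concerns algebraic algorithms only. It does not exclude that fewer Fourier coefficients determine $y$ through transcendental equations.

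\section{Conclusions}

For every bounded amplitude model and almost all frequencies, $(1+\varepsilon)\,d(y)+O(1)$ exact data suffice to recover an extended exponential sum with polynomially many operations. For samples and derivatives, $d(y)$ is the number of parameters and is also necessary. For sums of monomials of bounded positive degree times exponentials, the threshold for algebraic methods is two samples or three Fourier coefficients per term, whatever the degree bound is.

These results concern exact arithmetic. The constants $m$ and $c$, and with them the exponent in the running time, grow very rapidly as $\varepsilon\to0$. We do not propose Algorithm \ref{alg} as a numerical method, and we prove no stability under noise. In contrast to \cite{DP}, Theorem \ref{main} excludes a null set of frequencies, which for Fourier coefficients contains the periodic ones. Finally, for unbounded degrees we assume boundedly many terms per frequency, and we do not know whether the term $\varepsilon N$ in \eqref{bound} can be removed while keeping a polynomial running time.

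\end{document}
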